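# Stability of Stochastic Universal Adversarial Perturbations with an Elementary Proof and Probability-one Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A universal adversarial perturbation (UAP) is computed on finitely many images and then applied to unseen ones. The main theorem of Jin et al. bounds the stability, and hence the transferability gap, of their noisy UAP algorithm SUAP. Its proof uses a reflected stochastic differential equation, discretization estimates, a reflection coupling and a concentration inequality. We prove the theorem from two elementary facts: clipping does not increase distances, and $e^{-s}\ge 1-s$. The resulting bound holds with probability one, has no additive slack, and needs neither smoothness nor a restriction on the sample size. A one-step estimate further removes its exponential term when the compared runs share their initial point. Finally, we show that our explicit constant is at least as good as any lower slope of the original auxiliary function, and that its exponent is optimal up to a factor of four.

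## Introduction

Small changes to an image can alter the prediction of a neural network (Goodfellow, Shlens, and Szegedy 2014). A single such change, called a Universal Adversarial Perturbation (UAP), can work for most images at once (Moosavi-Dezfooli et al. 2017; Shafahi et al. 2020). Since the adversary fits it to a finite generation set, one wants to know how much of its effect survives on new samples.

Jin et al. study this question through algorithm stability (Bousquet and Elisseeff 2002; Hardt, Recht, and Singer 2016). They introduce Stochastic Universal Adversarial Perturbation (SUAP), a projected Langevin algorithm. Their analysis culminates in a stability bound for it (their Corollary 6, Main result 4), which we call their main theorem. They control the clipping by concentration, compare SUAP with a reflected diffusion, and contract two copies of that diffusion by the method of Eberle (2016) and Lamperski (2021). We know of no other proof. **Appendix B credits the earlier ideas that we use.**

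In this paper, we observe that the theorem does not require contraction. Its bound is the sum of a growing term and a decaying term. The first grows fast enough to compensate for the decay of the second, so their sum stays above the diameter of the constraint set. No two perturbations are farther apart than that diameter. This proves the theorem, and it also shows that the bound is weaker than its form suggests. We therefore add an estimate that does improve on the diameter for short runs.

Our contributions are as follows:

- We prove the main theorem of Jin et al. in a few lines, with probability one, for arbitrary initial points, and under fewer assumptions (Main result 1, Theorem 1).
- We bound the stability by the distance each run travels. For a shared initial point, this removes the exponential term altogether (Main result 2, Theorem 2).
- We compare our constant with the original method and with the best possible one (Main result 3, Propositions 2 and 3).

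## Transferability Gap of SUAP

### Notation and terminology

A sample $z=(x,y)$, with $x\in[0,1]^d$, is drawn from a population $p_z$. The model parameter $\theta$ is independent of the adversary's samples, and $\mathcal L(\theta,x,y)$ is an integrable loss. The norm $\|\cdot\|$ is Euclidean. For a budget $\varepsilon>0$, the cube $Q=[-\varepsilon,\varepsilon]^d$ has diameter
$$D=2\varepsilon\sqrt d .$$
The individual constraint of $z$ is $\mathcal K_z=\{r\in Q: x+r\in[0,1]^d\}$. It is a *box*, that is, a product of nonempty closed intervals.

We write $\Pi_C$ for coordinatewise clipping to a box $C$, and $\Pi_z=\Pi_{\mathcal K_z}$. For $u,u'\in\mathbb R^d$ and $w\in C$,
$$\|\Pi_Cu-\Pi_Cu'\|\le\|u-u'\|,\qquad \langle \Pi_Cu-u,\ \Pi_Cu-w\rangle\le0. \tag{1}$$
Both inequalities are immediate for an interval and extend to boxes coordinate by coordinate.

**Assumption 1.** For all $\theta$ and $y$, the loss is $L$-Lipschitz in $x$ on a neighborhood of $[0,1]^d+Q$, and the gradients evaluated by the algorithm exist. These gradients therefore have norm at most $L$.

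Our $L$ is the constant $L_{\mathcal X,1}$ of Jin et al.

### SUAP with the expected constraint

Given a generation set $Z_A=\{z_1,\dots,z_n\}$, SUAP works in a fixed box $\mathcal K\subseteq Q$ that approximates the expected constraint. For definiteness, its endpoints are the averages of the endpoints of the boxes $\mathcal K_{z_i}$. Our upper bounds hold for any box in $Q$, however it depends on the data.

Starting at $r_0\in\mathcal K$, SUAP iterates
$$r_{j+1}=\Pi_{\mathcal K}\big(r_j+\eta g_j+\sigma W_j\big),\qquad \sigma=\sqrt{2|\eta|/\beta}. \tag{2}$$
Here $g_j=\nabla_x\mathcal L(\theta,x+r_j,y)$ for the sample $(x,y)$ fetched at step $j$, and $W_j$ is a standard Gaussian vector independent of the past of the run. We have $\beta>0$, and $\eta$ may have either sign. The output is $r=r_k$, where $k$ is the stopping step.

**Definition 1** (Jin et al.)**.** For i.i.d. samples $z_1,\dots,z_n$ and a fresh sample $z=(x,y)$, the white-box transferability gap is
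$$\tau_W=\Big|\,\mathbb E\Big[\frac1n\sum_{i=1}^n\mathcal L(\theta,x_i+\Pi_{z_i}r,y_i)-\mathcal L(\theta,x+\Pi_zr,y)\Big]\Big|.$$

## Bound the Transferability Gap via Stability

### Definition of the stability

Let $\overline Z_A=\{\bar z_1,\dots,\bar z_n\}$ be an independent copy of $Z_A$. Let $r^{(i)}=r^{(i)}_k$ be the output of SUAP when $z_i$ is replaced by $\bar z_i$.

**Definition 2** (Jin et al.)**.** For fixed $Z_A$ and $\overline Z_A$, the UAP algorithm stability is
$$\mathcal S=\frac Ln\sum_{i=1}^n\mathbb E_{U,\theta}\big\|\Pi_{\bar z_i}r-\Pi_{\bar z_i}r^{(i)}\big\|,$$
where $\mathbb E_{U,\theta}$ averages over the algorithm's randomness and $\theta$.

*Remark 1.* We allow any joint law of the runs, provided each is a run of SUAP conditionally on $\theta,Z_A,\overline Z_A$. Their noises may be shared, independent or reflected. Their initial points and boxes may differ.

**Proposition 1** (Proved in Appendix A.1)**.** *Under Assumption 1, $\tau_W\le\mathbb E_{Z_A,\overline Z_A}[\mathcal S]$.*

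This is Proposition 2 of Jin et al. We include its standard proof for completeness.

### The bound to be proved

Put
$$A=4\sqrt d\,|\eta|\,\varepsilon\Big(L+\frac{\sqrt d}{2\beta\varepsilon}\Big)=2|\eta|LD+\frac{2|\eta|d}{\beta},\qquad M_k=2\min\big\{\sqrt A\,(1+\sqrt{2k+1}),\ D\big\}.$$
The main theorem of Jin et al. states that, for a constant $c_4=c_4(n,\beta,l,\varepsilon,d)$ and each $\varrho>0$,
$$\mathcal S\le L\Big(M_k+\frac{De^{-a|\eta|k}}{c_4}\Big)+2\varrho \tag{3}$$
with probability at least $(1-e^{-2\varrho^2/\varepsilon^2})^2$. Besides Lipschitz continuity, they assume that the loss is $l$-smooth, that the expected constraint is well approximated, and that
$$a=\frac{\beta dl^2\varepsilon^2}{4n^2},\qquad \sqrt{\frac{\beta ld\varepsilon^2}{4}}<n<\min\Big\{\frac{\beta dl\varepsilon^{3/2}}4,\ \frac{\sqrt{4\beta ld\varepsilon^2+e^2}+e}{4}\Big\}. \tag{4}$$

## SUAP with Probability-one Bounds

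We prove Eq.(3) for every $a>0$, with
$$\lambda=\frac{a\beta\varepsilon^2}{4},\qquad c_4=\min\{1,e^{1-\lambda}\}. \tag{5}$$
For the rate $a$ in Eq.(4), we have $\lambda=\beta^2dl^2\varepsilon^4/(16n^2)$. Thus $c_4$ depends only on $(n,\beta,l,\varepsilon,d)$, as required.

The proof has two steps: **1)** bound $\mathcal S$ by $LD$; **2)** show that the bracket in Eq.(3) is at least $D$.

### Derive the main theorem from the diameter

**1)** Clipping does not increase distances, and all outputs lie in $Q$. Hence
$$\mathcal S\le\frac Ln\sum_{i=1}^n\mathbb E_{U,\theta}\|r-r^{(i)}\|\le LD. \tag{6}$$

**2)** Let $s=(2/\varepsilon)\sqrt{|\eta|k/\beta}$, so that $a|\eta|k=\lambda s^2$. Since $A\ge2|\eta|d/\beta$, we have $2\sqrt{2kA}\ge sD$, and therefore
$$M_k\ge D\min\{s,2\}.$$
If $s\ge1$, this is already at least $D$. If $s<1$, then $\lambda s^2\le\lambda s\le s+\max\{0,\lambda-1\}=s-\log c_4$, so
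$$M_k+\frac{De^{-\lambda s^2}}{c_4}\ \ge\ D\,(s+e^{-s})\ \ge\ D .$$

These two steps prove the following theorem. Its last sentence follows from Proposition 1, because the bound is deterministic.

**Theorem 1** (Main result 1)**.** *Let Assumption 1 hold, let $a>0$, and let $c_4$ be as in Eq.(5). For all $n\ge1$, $k\ge0$, $\eta\in\mathbb R$, all datasets and all initializations,*
$$\mathcal S\le L\Big(M_k+\frac{De^{-a|\eta|k}}{c_4}\Big).$$
*In particular, Eq.(3) holds with probability one for every $\varrho\ge0$. The same upper bound holds for $\tau_W$.*

*Remark 2.* Eq.(6) replaces the estimate $\mathbb P(\|r-\Pi_zr\|\ge\varrho)\le e^{-2\varrho^2/\varepsilon^2}$ in Theorem 2 of Jin et al., which is the origin of the slack and the failure probability in Eq.(3). That estimate can fail for the Euclidean norm. Let $\varepsilon\le1$, and let $x$ be $\mathbf 0$ or $\mathbf 1$ with equal probability. The expected constraint is $[-\varepsilon/2,\varepsilon/2]^d$. For $r=\frac\varepsilon2\mathbf 1$ and $\varrho=\varepsilon\sqrt d/2$, the probability is $1/2$, which exceeds $e^{-d/2}$ when $d\ge2$.

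The proof of the main theorem is complete. The rest of this section sharpens it and examines its constant.

### Bound the expected distance between $r_k$ and $r_0$

To improve on the diameter, it suffices to follow one run at a time.

**Lemma 1** (Proved in Appendix A.2)**.** *Under Assumption 1, every run of Eq.(2) satisfies $\mathbb E_{U,\theta}\|r_k-r_0\|^2\le kA$.*

**Theorem 2** (Main result 2, proved in Appendix A.3)**.** *Let $\delta=\frac1n\sum_i\mathbb E_{U,\theta}\|r_0-r_0^{(i)}\|$. Under Assumption 1,*
$$\mathcal S\le L\min\{\delta+2\sqrt{kA},\ D\}.$$
*If the runs share their initial point, then $\mathcal S\le LM_k$ and $\tau_W\le LM_k$. In this case Eq.(3) holds for every positive value of $c_4$.*

### Compare the constant $c_4$ with the alternatives

The main text of Jin et al. specifies only the parameters on which $c_4$ depends, and we did not have access to their appendix. We therefore compare Eq.(5) both with what their method can supply and with what is possible at all.

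Their method contracts $h(\text{distance})$, for the function $h$ in their Eq.(23). With $b=\sqrt{a\beta}/2$ and $\kappa=l/a$, it reads
$$h(p)=(1-\kappa)\,p\,e^{-bp}-\kappa p+\frac{2\kappa}{b}\,(1-e^{-bp}). \tag{7}$$
Returning from $h$ to the distance costs a factor $1/c$, where $c>0$ is a *lower slope*: $h(p)\ge cp$ on $[0,D]$. In the corresponding step, Lamperski (2021) uses $c=h'(D)$. Our constant is at least as large as any lower slope.

**Proposition 2** (Main result 3, proved in Appendix A.4)**.** *Assume Eq.(4). If $h$ has a lower slope $c>0$, then $c\le1$ and Eq.(5) gives $c_4=1$.*

For large $\lambda$, no method avoids an exponentially small constant when the initial points are arbitrary.

**Proposition 3** (Main result 3, proved in Appendix A.5)**.** *Fix $n,d,\beta,l,a$ and $\varepsilon\le1/2$. Suppose that Eq.(3), with $c>0$ in place of $c_4$, holds with positive probability for all $\varrho,\eta,L>0$, all $k\ge1$, all $L$-Lipschitz and $l$-smooth losses, all populations and all initial points. Then*
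$$c\le\min\{1,\ 7e^{-\lambda/4}\}.$$

*Remark 3.* For $\varepsilon\le1/2$, Eq.(5) is thus optimal when $\lambda\le1$, and its exponent is optimal up to a factor of four as $\lambda\to\infty$. Large values of $\lambda$ do occur under Eq.(4). Taking $n\ge2$ and $\beta ld\varepsilon^2=4n^2-1$ gives $\lambda=(4n^2-1)^2/(16n^2d)$. Once this exceeds $1$, Proposition 2 shows that $h$ has no positive lower slope, while Theorem 1 still applies.

## Conclusions

The stability theorem for SUAP follows from the nonexpansiveness of clipping and one scalar inequality. It holds surely, and Lipschitz continuity is the only regularity required. For a shared initial point, a one-step estimate removes the exponential term. These bounds do not tend to zero as the generation set grows, so explaining the benefit of more samples calls for a different estimate.

## References

Bassily, R.; Feldman, V.; Guzmán, C.; and Talwar, K. 2020. Stability of stochastic gradient descent on nonsmooth convex losses. *Advances in Neural Information Processing Systems*, 33. arXiv:2006.06914.

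Bousquet, O.; and Elisseeff, A. 2002. Stability and generalization. *Journal of Machine Learning Research*, 2: 499–526.

Bubeck, S.; Eldan, R.; and Lehec, J. 2018. Sampling from a log-concave distribution with projected Langevin Monte Carlo. *Discrete & Computational Geometry*, 59: 757–783. arXiv:1507.02564.

Eberle, A. 2016. Reflection couplings and contraction rates for diffusions. *Probability Theory and Related Fields*, 166: 851–886.

Farghly, T.; and Rebeschini, P. 2021. Time-independent generalization bounds for SGLD in non-convex settings. *Advances in Neural Information Processing Systems*, 34. arXiv:2111.12876.

Goodfellow, I. J.; Shlens, J.; and Szegedy, C. 2014. Explaining and harnessing adversarial examples. arXiv:1412.6572.

Hardt, M.; Recht, B.; and Singer, Y. 2016. Train faster, generalize better: Stability of stochastic gradient descent. In *International Conference on Machine Learning*, 1225–1234.

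Jin, Y.; Zhang, X.; Tong, H.; Lou, J.; Wu, K.; Hu, H.; and Chen, X. Stochastic universal adversarial perturbations with fixed optimization constraint and ensured high-probability transferability.

Lamperski, A. 2021. Projected stochastic gradient Langevin algorithms for constrained sampling and non-convex learning. In *Conference on Learning Theory*, 2891–2937. arXiv:2012.12137.

Liu, T.; Lugosi, G.; Neu, G.; and Tao, D. 2017. Algorithmic stability and hypothesis complexity. In *International Conference on Machine Learning*. arXiv:1702.08712.

Moosavi-Dezfooli, S.-M.; Fawzi, A.; Fawzi, O.; and Frossard, P. 2017. Universal adversarial perturbations. In *IEEE Conference on Computer Vision and Pattern Recognition*, 1765–1773.

Nemirovski, A.; Juditsky, A.; Lan, G.; and Shapiro, A. 2009. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, 19(4): 1574–1609.

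Shafahi, A.; Najibi, M.; Xu, Z.; Dickerson, J.; Davis, L. S.; and Goldstein, T. 2020. Universal adversarial training. In *AAAI Conference on Artificial Intelligence*, volume 34, 5636–5643.

## Appendix A: Proofs

### A.1 Proof of Proposition 1

Write $f(w,z)=\mathcal L(\theta,x+\Pi_zw,y)$. Exchanging $z_i$ and $\bar z_i$ shows that $(\theta,r,z_i)$ and $(\theta,r^{(i)},\bar z_i)$ have the same law. Also, $\bar z_i$ is independent of $(\theta,r)$, so it can serve as the fresh sample. Hence
$$\tau_W=\Big|\frac1n\sum_{i=1}^n\mathbb E\big[f(r^{(i)},\bar z_i)-f(r,\bar z_i)\big]\Big|\le\frac Ln\sum_{i=1}^n\mathbb E\|\Pi_{\bar z_i}r^{(i)}-\Pi_{\bar z_i}r\|=\mathbb E[\mathcal S].\qquad\blacksquare$$

### A.2 Proof of Lemma 1

Let $\Delta_j=r_j-r_0$, so that $\|\Delta_j\|\le D$. The second inequality of Eq.(1), with $u=r_j+\eta g_j+\sigma W_j$ and $w=r_0$, gives
$$\begin{aligned}\|\Delta_{j+1}\|^2&\le\langle\Delta_j+\sigma W_j,\Delta_{j+1}\rangle+\eta\langle g_j,\Delta_{j+1}\rangle\\&\le\tfrac12\|\Delta_j+\sigma W_j\|^2+\tfrac12\|\Delta_{j+1}\|^2+|\eta|LD.\end{aligned}$$
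Thus $\|\Delta_{j+1}\|^2\le\|\Delta_j+\sigma W_j\|^2+2|\eta|LD$. Since $W_j$ is centered and independent of $\Delta_j$,
$$\mathbb E\|\Delta_{j+1}\|^2\le\mathbb E\|\Delta_j\|^2+\sigma^2d+2|\eta|LD=\mathbb E\|\Delta_j\|^2+A.$$
Sum over $j<k$, using $\Delta_0=0$. $\blacksquare$

### A.3 Proof of Theorem 2

The triangle inequality gives
$$\|r_k-r_k^{(i)}\|\le\|r_k-r_0\|+\|r_0-r_0^{(i)}\|+\|r_0^{(i)}-r_k^{(i)}\|.$$
By Lemma 1 and the Cauchy–Schwarz inequality, the first and last terms each have expectation at most $\sqrt{kA}$. Substituting into Eq.(6) proves the first claim. If $\delta=0$, use $\min\{2\sqrt{kA},D\}\le M_k$ and Proposition 1. $\blacksquare$

### A.4 Proof of Proposition 2

Eq.(7) gives $h(0)=0$ and $h'(0)=1$, so $c\le1$. The lower bound on $n$ in Eq.(4) says that $\kappa>1$. The first term of Eq.(7) is therefore negative at $p=D$, and
$$0<cD\le h(D)<\kappa\,(2/b-D).$$
Hence $bD<2$, and $\lambda=b^2\varepsilon^2=(bD)^2/(4d)<1$. So $c_4=1$. $\blacksquare$

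### A.5 Proof of Proposition 3

Let the population be a single sample with $x=\frac12\mathbf 1$. Then all constraints equal $Q$. Moreover, $\mathcal S$ is deterministic, so Eq.(3) holds surely and we may let $\varrho\to0$.

Take the loss $(L^2/l)\big(1+\sin(lx^1/L)\big)$, where $x^1$ is the first coordinate of the input. It is nonnegative, $L$-Lipschitz and $l$-smooth. Start at the opposite corners $r_0=\varepsilon\mathbf 1$ and $r_0^{(i)}=-\varepsilon\mathbf 1$. Lemma 1, the triangle inequality and Eq.(3) give
$$D-2\sqrt{kA}\ \le\ \frac{\mathcal S}{L}\ \le\ M_k+\frac{De^{-a\eta k}}{c}.$$

Fix $s\in(0,1)$ and set $\eta=\beta\varepsilon^2s^2/(4k)$, so that $a\eta k=\lambda s^2$. Let $L\to0$ and then $k\to\infty$. Then $kA\to s^2D^2/8$ and $M_k\to sD$, which yields
$$1-\frac{s}{\sqrt2}-s\le\frac{e^{-\lambda s^2}}{c}.$$
Letting $s\to0$ gives $c\le1$. At $s=1/2$ the left side exceeds $1/7$, which gives $c\le7e^{-\lambda/4}$. $\blacksquare$

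## Appendix B: Related Work

**Stability.** The exchange of samples in Appendix A.1 is the classical argument of Bousquet and Elisseeff (2002) and Hardt, Recht, and Singer (2016). Measuring stability by the distance between outputs is the argument stability of Liu et al. (2017). Both halves of Eq.(6), discarding a projection and capping by the diameter, are standard and appear, for example, in Bassily et al. (2020).

**Projected and Langevin algorithms.** Lemma 1 is a variant of the usual squared-distance recursion for projected stochastic gradient methods (Nemirovski et al. 2009). Bubeck, Eldan, and Lehec (2018) make the corresponding continuous-time computation with Itô's formula. The quantity $\sqrt A$ already appears in Theorem 3 of Jin et al., as a bound on the movement of their diffusion within one time unit. Farghly and Rebeschini (2021) use a bound of the form "initial distance plus growth", as in Theorem 2, for synchronously coupled diffusions. They combine it with contraction to obtain bounds that decay with $n$, for smooth dissipative losses and suitably small steps.

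What we add is the observation that elementary estimates already imply the theorem of Jin et al., together with the explicit constant and the limits on improving it.
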